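\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Smallest Survival Probabilities of Moving Sum Algorithms with Symmetric Noise and Zero Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A moving sum algorithm of span $k$ raises an alarm when a weighted sum of the last $k$ observations reaches a threshold. For i.i.d.\ observations with a symmetric density and for zero threshold, Kar, Mehrotra and Varshney gave two algorithms of span two whose average run lengths, $e$ and $\sec(1)+\tan(1)$, do not depend on the density. Under the same assumptions, we show that the run length of every algorithm of span two lies stochastically between those of these two. For each fixed span $k\geq2$, we show that the infimum, over all weights and all symmetric densities, of the probability of passing $n$ tests is $\exp(-\Theta(n^{(k+1)/2}))$ for odd $k$ and $\exp(-\Theta(n^{k/2}\log n))$ for even $k$. For span two we also find, without symmetry, the stochastically smallest run length for each false alarm probability. Our examples improve a lower bound of Jin and Tomon on semi-linear Ramsey numbers.
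\end{abstract}

\maketitle

\section{Introduction}
Moving sum (MOSUM) algorithms, which include the moving average and the filtered derivative, are standard tools for detecting a shift in the mean of a process. Their behavior before the shift is described by the survival probabilities $q_n$, the probabilities that the first $n$ tests raise no alarm. The sum of these probabilities determines the average run length (ARL). They usually depend on the noise distribution, which is seldom known exactly.

In their study of series approximations to the ARL, \citet{Kar09} singled out two exceptions. If the observations are i.i.d.\ with a symmetric density and the threshold is zero, the weights $[-1,1]$ give $q_n=1/(n+1)!$ and ARL $e$, and the weights $[1,1]$ give ARL $\sec(1)+\tan(1)$. The corresponding survival probabilities also appear in \citet{Maj01}. Other weights do not in general have such formulas. One may still ask which distribution-free \emph{bounds} hold for all weights, and in particular whether factorial decay is the fastest possible.

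Here we answer this question for span two exactly. The two special cases are the two extremes, for every $n$ simultaneously. For longer spans, factorial decay is far from the worst case. With symmetric densities and zero threshold, the supremum of $\log(1/q_n)$ for spans $k=2,3,4,5,6,\ldots$ has order
\begin{align*}
n\log n,\qquad n^2,\qquad n^2\log n,\qquad n^3,\qquad n^3\log n,\qquad\ldots
\end{align*}
We prove a lower bound on $q_n$ that is uniform in the weights and the density, and construct examples that match it up to a factor, depending only on $k$, in the exponent. The best general bound that we can extract from earlier work is $\log(1/q_n)=O(n^{4k^2+1})$.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:main} treats span two, reviews earlier work and proves the lower bound for all spans. The matching examples are built in Section~\ref{sec:ex} and compared with known results in Section~\ref{sec:comp}. Section~\ref{sec:conc} concludes.

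\section{Notations}\label{sec:not}
Let $X_1,X_2,\ldots$ be i.i.d.\ real random variables. An algorithm of span $k$ has real weights $[c_0,\ldots,c_{k-1}]$, not all zero, and a threshold $h$. The test at time $t\geq k$ passes if $Y_t=\sum_{i=0}^{k-1}c_iX_{t-i}<h$. The survival probabilities and the ARL are
\begin{align*}
q_n=P(Y_k<h,\ldots,Y_{k+n-1}<h),\qquad L=k+\sum_{n=1}^\infty q_n .
\end{align*}
We also use the following.
\begin{itemize}
\item The algorithm is \emph{centered} if $X_1$ has a density symmetric about $0$ and $h=0$. No moments are assumed. The infimum of $q_n$ over all centered algorithms of span $k$, with both weights and density free, is $\underline q(k,n)$.
\item $T$ is the shift, $(Tx)_t=x_{t+1}$, and $Q(z)=\sum_i c_iz^{k-1-i}$. Thus $Y_{t+k-1}=(Q(T)X)_t$. For a finite sequence $x$, the sequence $Q(T)x$ consists of the terms that are defined. A sequence is \emph{one-signed} if its terms are all positive or all negative.
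\item For $k=2$ we put $G(z)=1+z+\sum_{n\geq1}q_nz^{n+1}$, so that $L=G(1)$. The symbol $\preceq$ denotes coefficientwise inequality of power series.
\end{itemize}

For $0<|s|\leq1$, let $\varepsilon$ be the sign of $s$ and $\nu=\lfloor1/|s|\rfloor$. Let $a>a'\geq0$ solve $\nu a+a'=1$ and $\nu a^2+a'^2=|s|$. Define
\begin{align*}
G_s(z)=(1-\varepsilon az)^{-\varepsilon\nu}(1-\varepsilon a'z)^{-\varepsilon},\qquad G_0(z)=e^z .
\end{align*}
The solution exists and is unique, since $\nu a^2+(1-\nu a)^2$ increases from $1/(\nu+1)$ to $1/\nu$ as $a$ does. Each coefficient of $G_s$ is continuous in $s$. At $s=0$ this follows by taking logarithms, because $\nu a^j+a'^j\leq|s|$ for $j\geq2$.

\section{Main results}\label{sec:main}
Theorem~\ref{thm:two} identifies the two special cases of \citet{Kar09} as extremes.

\begin{theorem}[Span two]\label{thm:two}
Let $k=2$.
\begin{enumerate}
\item For any distribution, weights and threshold with $0<q_1<1$, put $s=2q_1-1$. Then
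\begin{align*}
G\succeq G_s,\qquad L\geq G_s(1)\geq(1-s)^{-1/s},
\end{align*}
where the last expression is read as $e$ when $s=0$. For each $s\in(-1,1)$, the weights $[-1,1]$ attain $G=G_s$ with a suitable density and threshold.
\item Every centered algorithm satisfies $e^z\preceq G(z)\preceq\sec(z)+\tan(z)$. In particular,
\begin{align*}
e\leq L\leq\sec(1)+\tan(1).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
We first reduce both parts to statements about matrices. Let $v_n(x)$ be the probability of passing $n$ tests given $X_1=x$, with $v_0=1$, and let $\phi$ be the quantile function of $v_1(X_1)$. With auxiliary randomization, we attach to each $X_t$ a uniform variable $U_t$ on $[0,1]$ such that $v_1(X_t)=\phi(U_t)$. Define $v_0^\pm=1$ and
\begin{align*}
v^-_{n+1}(u)=\int_0^{\phi(u)}v_n^-(y)\,dy,\qquad v^+_{n+1}(u)=\int_{1-\phi(u)}^1v_n^+(y)\,dy .
\end{align*}
These functions are nondecreasing. Among events of a given probability, the integral of a nondecreasing function of $U_t$ is smallest on a lower tail of $U_t$ and largest on an upper tail. By induction, $v_n^-(U_t)\leq v_n(X_t)\leq v_n^+(U_t)$ almost surely. Hence $G^-\preceq G\preceq G^+$, where $G^-$ and $G^+$ belong to the tests $U_{t+1}\leq\phi(U_t)$ and $U_{t+1}\geq1-\phi(U_t)$. All three tests have the same $q_1$.

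Cut $[0,1]$ into $M$ equal cells, with $M$ even. Round $M$ times the mean of $\phi$ on cell $i$ to the nearest integer $f(i)$, breaking ties towards $M/2$. The step function $\phi_M$ with values $f(i)/M$ is nondecreasing. Replacing $\phi$ by $\phi_M$ changes the $n$th survival probabilities by at most $n\|\phi-\phi_M\|_1$, which tends to $0$ as $M\to\infty$. Since $G_s$ is continuous in $s$, we may work with $\phi_M$.

Let $w=M^{-1/2}(1,\ldots,1)^\top$ and $J=ww^\top$. Let $A_{ij}=M^{-1}\mathbf 1\{j\leq f(i)\}$, and let $\Pi$ be the matrix that reverses the coordinates. The two tests have survival probabilities $w^\top B^nw$ with $B=A$ and $B=A\Pi$ respectively. By the matrix determinant lemma, their generating functions are
\begin{align}
1+z\,w^\top(I-zB)^{-1}w=\frac{\det(I+z(J-B))}{\det(I-zB)} .\label{eq:det}
\end{align}
A square submatrix of $MA$ or of $M(J-A)$ has a zero row, has two equal rows, or is unit triangular. So all minors of $A$ and of $J-A$ are nonnegative. By a theorem of Gantmacher and Krein, a square matrix with nonnegative minors has only real nonnegative eigenvalues \citep[see][]{And87}. Calling the eigenvalues of the two matrices $\alpha_i$ and $\beta_i$, we obtain
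\begin{align}
G^-(z)=\prod_i\frac{1+\beta_iz}{1-\alpha_iz},\qquad\sum_i(\alpha_i+\beta_i)=1,\qquad\sum_i(\alpha_i^2-\beta_i^2)=s.\label{eq:prod}
\end{align}
The two sums are read off from the coefficients of $z$ and $z^2$.

\begin{enumerate}
\item We lower the coefficients of \eqref{eq:prod} in two steps.

Suppose that some $\alpha=\alpha_i$ and some $\beta=\beta_j$ are both positive. Move them according to $\dot\alpha=-1/\alpha$ and $\dot\beta=-1/\beta$. Multiply the product by $e^{\gamma z}$, where $\gamma$ is the amount lost from $\alpha+\beta$. The resulting series $\Gamma$ keeps its coefficients of $z$ and $z^2$, and
\begin{align*}
\dot\Gamma=-\frac{(\alpha+\beta)z^3}{1-\alpha z}\cdot\frac{\Gamma}{1+\beta z}\preceq0,
\end{align*}
because $1+\beta z$ is one of the factors of $\Gamma$. Continue until $\alpha$ or $\beta$ vanishes, and repeat with other pairs. If $s=0$, we end at $e^z$, as required. Otherwise we end at
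\begin{align*}
e^{\gamma z}\prod_i(1-\varepsilon x_iz)^{-\varepsilon},\qquad x_i\geq0,\quad\gamma+\sum_ix_i=1,\quad\sum_ix_i^2=|s| .
\end{align*}
The factor $e^{\gamma z}$ is a limit of $l$ further factors with $x_i=\gamma/l$, which add only $\gamma^2/l$ to $|s|$. By continuity we may assume $\gamma=0$.

Now fix a coefficient. Among nonnegative vectors $x$ of the same dimension, sum and sum of squares, choose one that minimizes this coefficient and, subject to that, minimizes $\sum x_i^3$. Suppose it has entries $x_1>x_2\geq x_3>0$. After a small positive constant is added, the cubic $\prod_{i\leq3}(y-x_i)$ still has three positive roots. Their elementary symmetric functions $e_1,e_2$ are unchanged and $e_3$ decreases, so $\sum x_i^3$ decreases. The derivative of $\prod_{i\leq3}(1-\varepsilon x_iz)^{-\varepsilon}$ with respect to $e_3$ is $z^3\prod_{i\leq3}(1-x_iz)^{-2}$ if $\varepsilon=1$, and $z^3$ if $\varepsilon=-1$. Hence no coefficient increases, which contradicts the choice of $x$. The positive entries of $x$ are therefore equal, except for at most one smaller entry, and the product is $G_s$. This proves $G\succeq G_s$.

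The function $g(y)=-y^{-1}\log(1-y)=\int_0^1(1-ty)^{-1}dt$ is convex on $(-1,1)$. With $x=(a,\ldots,a,a')$, Jensen's inequality gives $\log G_s(1)=\sum_ix_i\,g(\varepsilon x_i)\geq g(s)$.

To attain $G_s$ for $s\neq0$, let $X_t=Z_t+V_t$. Here $Z_t$ takes the values $0,\ldots,\nu$ with probabilities $a,\ldots,a,a'$, and $V_t$ is independent and uniform on $(0,1/2)$. With $h=\varepsilon/2$, the test $X_t-X_{t+1}<h$ means $Z_t\leq Z_{t+1}$ if $\varepsilon=1$, and $Z_t<Z_{t+1}$ if $\varepsilon=-1$. Summing over monotone sequences gives $G=G_s$. For $s=0$, take $h=0$ and any density.

\item The lower bound is the case $s=0$ of part 1. For the upper bound, symmetry gives $v_1(-X_1)=1-v_1(X_1)$ almost surely. Therefore $f(M+1-i)=M-f(i)$, that is, $\Pi A\Pi=J-A$. In \eqref{eq:prod} we may then take $\beta_i=\alpha_i$, and $\sum\alpha_i=1/2$.

Put $F=A-J/2$, so that $A\Pi=F\Pi+J/2$. From \eqref{eq:det}, $G^\pm=(1+\tau^\pm)/(1-\tau^\pm)$, where
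\begin{align*}
\tau^-(z)=\tfrac z2\,w^\top(I-zF)^{-1}w,\qquad\tau^+(z)=\tfrac z2\,w^\top(I-zF\Pi)^{-1}w .
\end{align*}
Since $\Pi F\Pi=-F$ and $\Pi w=w$, we have $(F\Pi)^2=-F^2$, and the odd powers of $F$ and $F\Pi$ contribute nothing. Thus $\tau^+(z)=\tau^-(\mathrm iz)/\mathrm i$. By \eqref{eq:prod}, $\tau^-(z)=\tanh\sum_i\artanh(\alpha_iz)$, and so
\begin{align*}
\tau^+(z)=\tan\Big(\sum_i\arctan(\alpha_iz)\Big)\stackrel{\text{(a)}}{\preceq}\tan\Big(\sum_i\alpha_iz\Big)=\tan(z/2).
\end{align*}
For (a), repeated use of the addition formula shows that $\tan\sum_i\arctan y_i$ has nonnegative coefficients as a series in the $y_i$. We then replace $y_i=\alpha_iz$ by $\tan(\alpha_iz)\succeq\alpha_iz$. Finally, $(1+\tau)/(1-\tau)$ has nonnegative coefficients in $\tau$, and it equals $\sec(z)+\tan(z)$ at $\tau=\tan(z/2)$.\qedhere
\end{enumerate}
\end{proof}

The proof does not use linearity. The bounds of part 1 hold for any test based on two consecutive observations. Those of part 2 hold, for symmetric noise, whenever negating both observations almost surely reverses the outcome of the test.

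\subsection{Previous work on bounding survival probabilities}
The ARL bounds of \citet{Lai74} and \citet{Boh90} require nonnegative weights. \citet{Aur21} describe the exponential rate of $q_n$ by an eigenvalue problem for a given noise distribution, and \citet{Aur25} compute $q_n$ for span two and uniform noise. For Gaussian noise, zero threshold and fixed weights, $\log(1/q_n)=O(n\log n)$ \citep{Kri16}.

Two cases of part 1 of Theorem~\ref{thm:two} were known. The minimum of $q_2$ given $q_1$ is due to \citet{Val88}. For $q_1\geq3/4$ we have $G_s(z)=1/(1-z+(1-q_1)z^2)$, and the bound is that of \citet{She85} for a path. The rearrangement that opens our proof is in the spirit of de Valk's work and of \citet{Sch64}. The product \eqref{eq:prod} has the Edrei--Thoma form familiar from totally positive sequences.

For longer spans, \citet{Alo14} used Ramsey's method to bound from below the probability that $n$ consecutive tests agree, for an arbitrary test on $k$ observations. Their bound is the reciprocal of a tower whose height grows with $k$, and they show that towers are unavoidable in that generality. For linear tests, the relevant quantity is the Ramsey number $R_k(n)$ of $k$-uniform hypergraphs defined by the sign of one linear function on a list of real numbers. \citet{Jin23}, who denote it by $R_k^{1,1,1}(n)$, proved for $k\geq4$ that
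\begin{align}
\Omega(n^{\lfloor k/2\rfloor-1})\leq\log R_k(n)\leq O(n^{4k^2}).\label{eq:JT}
\end{align}
With the averaging argument of Alon and Feldheim, this gives $\log(1/\underline q(k,n))=O(n^{4k^2+1})$.

\subsection{Analysis of $\underline q(k,n)$ for arbitrary span}
Theorem~\ref{thm:all} gives the exact order. Put
\begin{align*}
\psi_k(n)=\begin{cases}n^{(k+1)/2},&k\text{ odd},\\ n^{k/2}\log n,&k\text{ even}.\end{cases}
\end{align*}

\begin{theorem}[Smallest survival probability]\label{thm:all}
For every $k\geq2$ there is a constant $C_k>1$ such that the following hold for all $n\geq C_k$.
\begin{enumerate}
\item Every centered algorithm of span $k$ has $q_n\geq\exp(-C_k\psi_k(n))$.
\item Some centered algorithm of span $k$ has $q_n\leq\exp(-\psi_k(n)/C_k)$. Its density is bounded and compactly supported. The weights and density may depend on $n$.
\end{enumerate}
\end{theorem}

For $k=2$, Theorem~\ref{thm:two} gives $\underline q(2,n)=1/(n+1)!$, which proves both parts. From now on let $k\geq3$ and
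\begin{align*}
D=\lceil k/2\rceil-1,\qquad K=3k,\qquad N=2n+k .
\end{align*}
We prove part 1 here and part 2 in Section~\ref{sec:ex}.

Deleting zero weights at either end does not change $q_n$, so we assume $Q(0)\neq0$ and $\deg Q\leq k-1$. Roots are complex and counted with multiplicity. A root $\zeta$ is \emph{large} if $|\zeta|\geq K^3$, \emph{small} if $|\zeta|\leq K^{-3}$, and \emph{central} otherwise.

Call a finite set $S\subset\mathbb R$ \emph{good} if there is a sequence $x$ of distinct elements of $S$ such that $Q(T)x$ has $n$ consecutive terms that are one-signed. Goodness is preserved by negating $S$. It is also preserved by reversing the weights, which inverts the roots. Suppose that every set of $R$ real numbers is good. Following \citet{Alo14}, apply this to $\{X_1,\ldots,X_R\}$. A union bound over the ordered selections and the two signs gives
\begin{align}
1\leq2R^{n+k-1}q_n .\label{eq:union}
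\end{align}

We bound $R$ with three lemmas. Extracting a shifted exponential sequence, along which one term of the sum dominates, is a device of \citet{Buk14} and \citet{Jin23}. The sharp order comes from matching the rate of growth to the roots of $Q$.

\begin{lemma}[Dominant term]\label{lem:dom}
Let $W$ be a real polynomial of degree less than $k$ with $W(0)\neq0$. Let $y$ be a positive sequence with $\lambda\leq y_{t+1}/y_t\leq\mu$ for all $t$, where $0<\lambda\leq\mu\leq\infty$. Suppose that each root of $W$ has modulus at most $\lambda/K$ or at least $K\mu$. Then $W(T)y$ is one-signed. If $\lambda>3$, it is also strictly monotone.
\end{lemma}

\begin{proof}
Let $i$ be the number of roots of the first kind. Write
\begin{align*}
W(z)=\kappa z^i\prod_{|\zeta|\leq\lambda/K}(1-\zeta/z)\prod_{|\zeta|\geq K\mu}(1-z/\zeta).
\end{align*}
The constant $\kappa\neq0$ is real, because both sets of roots are closed under conjugation. Expand the products. The term that uses $l$ roots of the first kind and $l'$ of the second multiplies $y_{t+i-l+l'}\leq\lambda^{-l}\mu^{l'}y_{t+i}$. Its contribution to $(W(T)y)_t$ thus has modulus at most $K^{-l-l'}|\kappa|y_{t+i}$. Hence
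\begin{align*}
\left|\frac{(W(T)y)_t}{\kappa y_{t+i}}-1\right|\leq(1+1/K)^k-1\leq e^{1/3}-1<\frac12,
\end{align*}
and both claims follow.
\end{proof}

Call a pair $(\lambda,j)$ \emph{admissible} if $\lambda\geq1$, at most $j$ roots of $Q$ have modulus greater than $\lambda/K$, and all of these are large.

\begin{lemma}[Avoiding the roots]\label{lem:sub}
Let $(\lambda,j)$ be admissible. Every positive sequence with $(3N)^{j+1}$ terms and consecutive ratios at least $\lambda$ has a subsequence $y$ of length $N$ for which $Q(T)y$ is one-signed. If $\lambda>3$, then $Q(T)y$ is also strictly monotone.
\end{lemma}

\begin{proof}
We may assume that exactly $j$ roots exceed $\lambda/K$ in modulus. Let their moduli be $\rho_1\geq\cdots\geq\rho_j$, and put $\rho_0=\infty$. At the start of stage $i=1,\ldots,j$ we hold at least $(3N)^{j+2-i}$ terms, any two of which have ratio at most $\rho_{i-1}/K$.

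Cut $(0,\infty)$ into cells at the integer powers of $\rho_i/K$. If at least $3N$ cells are occupied, take one term from every third occupied cell. This gives $N$ terms with consecutive ratios at least $(\rho_i/K)^2\geq K\rho_i$. Lemma~\ref{lem:dom} then applies with the range $[K\rho_i,\rho_{i-1}/K]$. If fewer cells are occupied, keep the fullest one and go on.

If all $j$ stages are completed, at least $3N$ terms remain, and Lemma~\ref{lem:dom} applies with the range $[\lambda,\rho_j/K]$.
\end{proof}

\begin{lemma}[Nested sets]\label{lem:nest}
Let $(\lambda,j)$ be admissible with $\lambda>3$, and let $M=(3N)^{j+1}$ and $B\geq1$. Suppose that every nonempty $S'\subseteq S$ has a subset with at least $|S'|/B$ points and diameter at most $\diam(S')/(2\lambda)$. If $|S|\geq2B^{2M}$, then $S$ is good.
\end{lemma}

\begin{proof}
Iterating the hypothesis gives sets $S=S_0\supseteq\cdots\supseteq S_{2M}$, each with at least two points. Fix $x^*\in S_{2M}$, and choose in each $S_i$ a point farthest from $x^*$. Its distance from $x^*$ lies between $\diam(S_i)/2$ and $\diam(S_i)$. Successive distances therefore shrink by a factor of at least $\lambda$.

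At least $M$ of the chosen points lie on one side of $x^*$. Apply Lemma~\ref{lem:sub} to their distances, in increasing order. We obtain $N$ points $x_t=x^*\pm y_t$, with a common sign, such that $Q(T)x=Q(1)x^*\pm Q(T)y$ is strictly monotone. This sequence has at least $2n+1$ terms, so its first $n$ or its last $n$ terms are one-signed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}, part 1]
By \eqref{eq:union}, it suffices to show that all sets of size $R$ are good, where $\log R=O(n^D)$ for odd $k$ and $\log R=O(n^D\log n)$ for even $k$. All implied constants depend only on $k$. There are three cases.
\begin{enumerate}
\item \emph{Fewer than $D$ roots are large, or fewer than $D$ are small.} Reversing the weights if necessary, assume the former. Then $(K^4,D-1)$ is admissible. The hypothesis of Lemma~\ref{lem:nest} holds with $B=2K^4$, as we see by cutting the range of $S'$ into $B$ equal parts. Hence $\log R=O(n^D)$ suffices.

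\item \emph{No root is central.} Then $(1,k-1)$ is admissible. Among $R=2(3N)^k+1$ numbers, at least $(3N)^k$ are nonzero and of the same sign. Lemma~\ref{lem:sub}, applied to their absolute values, shows that the set is good.

\item \emph{Neither of the above holds.} Then $Q$ has at least $2D+1$ roots. So $k=2D+2$ is even, and there are exactly $D$ large roots, $D$ small roots and one central root $\zeta_0$. The central root is real, since its conjugate is also central. Write $Q(z)=(z-\zeta_0)W(z)$. Let $\rho$ be the least modulus of a large root. Reversing the weights if necessary, assume that all small roots have modulus at most $1/\rho$. Then $(K\rho,D-1)$ is admissible. We must verify the hypothesis of Lemma~\ref{lem:nest} with $B$ independent of $\rho$.

Let $S$ be a set that is not good. After discarding at most half of its nonzero points and the point $0$, and negating if necessary, we have $S\subset(0,\infty)$. The set $S$ meets only $O(N^k)$ dyadic intervals $[2^i,2^{i+1})$. Otherwise it would contain $(3N)^k$ points with consecutive ratios at least $K^4$, and Lemma~\ref{lem:sub} would make it good. At the cost of a factor $O(N^k)$ in size, we may thus assume that $S$ lies in one dyadic interval.

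Put $\sigma=\rho/K\geq K^2$. Take $S'\subseteq S$ of diameter $d>0$, and cut the line into cells of length $d/\sigma$. Suppose that $S'$ meets at least $2N$ cells. Using every second occupied cell, we get $N$ points whose gaps lie in $[d/\sigma,d]$. List them in increasing order if $\zeta_0\leq1$ and in decreasing order if $\zeta_0>1$. With this choice, the two summands in
\begin{align*}
y_t=x_{t+1}-\zeta_0x_t=(x_{t+1}-x_t)+(1-\zeta_0)x_t
\end{align*}
never have opposite signs, and $y$ is one-signed. From $t$ to $t+1$ the first summand changes by a factor in $[1/\sigma,\sigma]$. The second is zero or changes by a factor in $[1/2,2]$. Hence $y_{t+1}/y_t\in[1/\sigma,\sigma]$. The roots of $W$ have modulus at most $1/(K\sigma)$ or at least $K\sigma$. By Lemma~\ref{lem:dom}, $Q(T)x=W(T)y$ is one-signed, a contradiction.

So some cell contains at least $|S'|/(2N)$ points of $S'$. Three such steps divide the diameter by at least $\sigma^3\geq2K\rho$. Lemma~\ref{lem:nest} therefore applies with $\lambda=K\rho$, $j=D-1$ and $B=(2N)^3$. Since $S$ is not good, $\log|S|=O(n^D\log n)$.\qedhere
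\end{enumerate}
\end{proof}

\section{Moving Sums with the Smallest Survival Probabilities}\label{sec:ex}
We now prove part 2 of Theorem~\ref{thm:all}. The weights will confine the ratios of successive increments of a surviving sequence to one range over a long stretch. The noise will have many scales, arranged so that no range can be followed for long. Comparing numbers through their highest differing digit is the stepping-up idea of Erd\H os and Hajnal. The closest earlier examples are those of \citet{Jin23}, whose example for $k=3$ has the same weights as ours.

Let $k\geq3$ and $n\geq4k^2$, and put $m=\lfloor n/(2k^2)\rfloor$. Let $b=2$ for odd $k$ and $b=m$ for even $k$. Define
\begin{align*}
H=2m-1,\qquad\Lambda=(4b)^2,\qquad\theta_i=\Lambda^{H^i/2}\quad(0\leq i\leq D).
\end{align*}
A \emph{level} is an integer $u=\sum_{i=0}^{D-1}u_iH^i$ with coordinates $u_i\in\{0,\ldots,m-1\}$. There are $m^D$ levels. The observations are independent copies of
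\begin{align}
X=Z-\mathbf E(Z)+V,\qquad Z=\sum_{\text{levels }u}\xi_u\Lambda^u.\label{eq:noise}
\end{align}
Here the digits $\xi_u$ are uniform on $\{0,\ldots,b-1\}$, $V$ is uniform on $[-1/(16b),1/(16b)]$, and all are independent. The density of $X$ is symmetric, bounded and compactly supported. The weights are the coefficients of
\begin{align}
Q(z)=(z-1)\prod_{\theta\in\mathcal R}(z-\theta).\label{eq:weights}
\end{align}
The set $\mathcal R$ consists of $\theta_i^{\pm1}$ for $1\leq i<D$, together with $1$ if $k$ is odd and $\theta_0^{\pm1}$ if $k$ is even. In both cases $|\mathcal R|=k-2$, so the span is $k$.

\begin{theorem}[Matching examples]\label{thm:ex}
The centered algorithm given by \eqref{eq:noise} and \eqref{eq:weights} satisfies $q_n\leq n\,b^{-m^{D+1}}$.
\end{theorem}

\begin{proof}
Let $\Delta_t=X_{t+1}-X_t$. Call $t$ \emph{short} if $Z_{t+1}=Z_t$, and \emph{long} otherwise. The level of a long index is the largest $u$ at which the digits of $Z_t$ and $Z_{t+1}$ differ.
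\begin{enumerate}
\item \emph{Sizes of increments.} A short index has $|\Delta_t|\leq1/(8b)$. For a long index of level $u$, the lower digits and $V$ together contribute at most
\begin{align*}
\frac{(b-1)\Lambda^u}{\Lambda-1}+\frac1{8b}<\frac{\Lambda^u}2 .
\end{align*}
So $\Lambda^u/2<|\Delta_t|<b\Lambda^u$, and $\Delta_t$ has the sign of the change in $\xi_u$. In particular, a long increment exceeds a short one in size by a factor greater than $4b=\theta_0$.

Let $t$ and $t+1$ be long, with levels $u$ and $u'$. Then $|\Delta_{t+1}/\Delta_t|$ is within a factor $2b<\Lambda^{1/2}$ of $\Lambda^{u'-u}$. If $u\neq u'$, let $i$ be the highest coordinate in which they differ. Since $(m-1)/(H-1)=1/2$, the difference $u'-u$ has the sign of $u_i'-u_i$, and
\begin{align*}
(H^i+1)/2\leq|u'-u|\leq(H^{i+1}-1)/2 .
\end{align*}
Consequently
\begin{align}
\left|\frac{\Delta_{t+1}}{\Delta_t}\right|\in\begin{cases}(1/\theta_0,\theta_0),&u'=u,\\(\theta_i,\theta_{i+1}),&u_i'>u_i,\\(1/\theta_{i+1},1/\theta_i),&u_i'<u_i.\end{cases}\label{eq:ratio}
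\end{align}

\item \emph{Survival confines the ratios.} Almost surely, none of the sequences obtained by applying factors of $Q(T)$ to $X$ has a zero term. If $\theta>0$ and $y_ty_{t+1}<0$, then $y_{t+1}-\theta y_t$ has the sign of $y_{t+1}$. So applying $T-\theta$ lowers the number of sign changes by at most one. This is the discrete form of Rolle's theorem.

Suppose that the $n$ terms of $Q(T)(X_1,\ldots,X_{n+k-1})$ are one-signed. Then $\Delta$ has at most $k-2$ sign changes, and each $(T-\theta)\Delta$ with $\theta\in\mathcal R$ has at most $k-3$. The total is at most $(k-2)^2$. Hence there is an interval $\mathcal I\subseteq\{1,\ldots,n\}$, with $|\mathcal I|\geq n/k^2\geq2m$, on which all these sequences are one-signed. For $t,t+1\in\mathcal I$, the ratios $\Delta_{t+1}/\Delta_t$ therefore lie in a single component $\mathcal C$ of $(0,\infty)\setminus\mathcal R$.

\item \emph{The interval $\mathcal I$ contains $m$ consecutive short indices.}

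Suppose first that $1\in\mathcal C$. Then $k$ is even and $\mathcal C=(1/\theta_0,\theta_0)$. By step 1, a long index in $\mathcal I$ can only be adjacent in $\mathcal I$ to long indices of the same level. If there were a long index, one digit would be strictly monotone for $2m$ steps. A digit has only $b=m$ values, so all indices of $\mathcal I$ are short.

Suppose next that $\mathcal C\subseteq(1,\infty)$. Then $|\Delta_t|$ increases on $\mathcal I$, so the long indices form a final segment. Two adjacent long indices cannot have the same level. For even $k$ this follows from \eqref{eq:ratio}, as $\mathcal C\subseteq(\theta_0,\infty)$. For odd $k$ it holds because a binary digit cannot move twice in succession in the same direction. Moreover, $\mathcal C$ meets $(\theta_i,\theta_{i+1})$ for exactly one $i\in\{0,\ldots,D-1\}$. By \eqref{eq:ratio}, coordinate $i$ of the level increases strictly along the long indices. There are thus at most $m$ of them, and the first $m$ indices of $\mathcal I$ are short.

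The case $\mathcal C\subseteq(0,1)$ is the same with time reversed.
\end{enumerate}
Survival therefore forces $Z_t=Z_{t+1}=\cdots=Z_{t+m}$ for some $t\leq n$. The variable $Z$ is uniform on $b^{m^D}$ values, and a union bound over $t$ completes the proof.
\end{proof}

For fixed $k$, the quantity $m^{D+1}\log b$ has the order of $\psi_k(n)$. This proves part 2 of Theorem~\ref{thm:all}.

For $k=3$ the weights are $[1,-2,1]$ for every $n$. For $k\geq4$ they have to depend on $n$. Indeed, for fixed weights the pair $(\lambda,0)$ is admissible once $\lambda$ is large. Lemma~\ref{lem:nest} with $B=\lceil2\lambda\rceil$, together with \eqref{eq:union}, then gives $q_n\geq\exp(-Cn^2)$ for all symmetric densities, where $C$ depends only on the weights.

\section{Comparison with known bounds}\label{sec:comp}
The examples also improve the lower bound in \eqref{eq:JT}. List the $b^{m^D}$ values of $Z$ in increasing order, and perturb them generically by less than $1/(16b)$. Declare an increasing $k$-tuple to be an edge when the weighted sum given by \eqref{eq:weights} is negative on it. A clique or independent set of size $n+k-1$ would give a sequence $x$ with $Q(T)x$ one-signed and with no short index. The proof of Theorem~\ref{thm:ex} excludes this. Hence $R_k(n+k-1)>b^{m^D}$, and
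\begin{align}
\log R_k(n)=\Omega(\psi_k(n)/n).\label{eq:ram}
\end{align}
Compared with \eqref{eq:JT}, this gains a factor $n$ for odd $k\geq5$ and a factor $\log n$ for even $k\geq4$.

Table~\ref{tbl} lists the orders. It starts at $k=4$ because, for $k=3$, part 1 of Theorem~\ref{thm:all} can also be deduced from \eqref{eq:union} and the cups-and-caps argument of \citet{Erd35}.

\begin{table}[h]
\centering
\begin{tabular}{|c||cc|cc|}
\hline
&\multicolumn{2}{c|}{$\log(1/\underline q(k,n))$}&\multicolumn{2}{c|}{Lower bound on $\log R_k(n)$}\\
$k$&Upper bound via \eqref{eq:JT}&Exact order&From \eqref{eq:JT}&From \eqref{eq:ram}\\
\hline\hline
4&$n^{65}$&$n^2\log n$&$n$&$n\log n$\\
5&$n^{101}$&$n^3$&$n$&$n^2$\\
6&$n^{145}$&$n^3\log n$&$n^2$&$n^2\log n$\\
7&$n^{197}$&$n^4$&$n^2$&$n^3$\\
\hline
\end{tabular}
\caption{Earlier and present bounds, up to factors depending only on $k$.}
\label{tbl}
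\end{table}

\section{Conclusion}\label{sec:conc}
For symmetric densities and zero threshold, the two closed forms of \citet{Kar09} are the best possible bounds for all algorithms of span two. The factorial lower bound on $q_n$ fails from span three onwards, and we have found the order of the exponent that replaces it for each fixed span. For span two, we have also found the smallest run length for every false alarm probability. For $k\geq3$ our results concern the tail of the run length. They do not determine the constants in the exponent or the extreme values of the ARL itself.

\begin{thebibliography}{99}
\bibitem[Alon and Feldheim(2014)]{Alo14} Alon, N., Feldheim, O.N., 2014. A note on general sliding window processes. Electron. Commun. Probab. 19, no.~66.
\bibitem[Ando(1987)]{And87} Ando, T., 1987. Totally positive matrices. Linear Algebra Appl. 90, 165--219.
\bibitem[Aurzada et al.(2021)]{Aur21} Aurzada, F., Mukherjee, S., Zeitouni, O., 2021. Persistence exponents in Markov chains. Ann. Inst. Henri Poincar\'e Probab. Stat. 57. arXiv:1703.06447.
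\bibitem[Aurzada and Raschel(2025)]{Aur25} Aurzada, F., Raschel, K., 2025. Persistence probabilities for MA(1) sequences with uniform innovations. arXiv:2507.04427.
\bibitem[B\"ohm and Hackl(1990)]{Boh90} B\"ohm, W., Hackl, P., 1990. Improved bounds for the average run length of control charts based on finite weighted sums. Ann. Statist. 18, 1895--1899.
\bibitem[Bukh and Matou\v sek(2014)]{Buk14} Bukh, B., Matou\v sek, J., 2014. Erd\H os--Szekeres-type statements: Ramsey function and decidability in dimension 1. Duke Math. J. 163, 2243--2270.
\bibitem[de Valk(1988)]{Val88} de Valk, V., 1988. The maximal and minimal 2-correlation of a class of 1-dependent 0-1 valued processes. Israel J. Math. 62, 181--205.
\bibitem[Erd\H os and Szekeres(1935)]{Erd35} Erd\H os, P., Szekeres, G., 1935. A combinatorial problem in geometry. Compositio Math. 2, 463--470.
\bibitem[Jin and Tomon(2023)]{Jin23} Jin, Z., Tomon, I., 2023. Ramsey numbers of semi-algebraic and semi-linear hypergraphs. J. Combin. Theory Ser. B 163. arXiv:2208.01010.
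\bibitem[Kar et al.(2009)]{Kar09} Kar, S., Mehrotra, K.G., Varshney, P.K., 2009. Approximation of average run length of moving sum algorithms using multivariate probabilities. arXiv:0908.2954.
\bibitem[Krishna and Krishnapur(2016)]{Kri16} Krishna, M., Krishnapur, M., 2016. Persistence probabilities in centered, stationary, Gaussian processes in discrete time. arXiv:1602.00098.
\bibitem[Lai(1974)]{Lai74} Lai, T.L., 1974. Control charts based on weighted sums. Ann. Statist. 2, 134--147.
\bibitem[Majumdar and Dhar(2001)]{Maj01} Majumdar, S.N., Dhar, D., 2001. Persistence in a stationary time series. Phys. Rev. E 64, 046123.
\bibitem[Schwarz(1964)]{Sch64} Schwarz, B., 1964. Rearrangements of square matrices with non-negative elements. Duke Math. J. 31, 45--62.
\bibitem[Shearer(1985)]{She85} Shearer, J.B., 1985. On a problem of Spencer. Combinatorica 5, 241--245.
\end{thebibliography}

\end{document}
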